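# The Cost of Finite-Gain Multiplier Memory in Stochastic Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual-Controlled Multiplier Learning (RCML) moves a stored multiplier a small fraction of the way toward a sampled augmented-Lagrangian pressure. The stochastic bound of Liu et al. (2026a) is $O(T^{-1/2})$ plus a noise floor, which they suggest removing by letting the pressure scale vanish. We determine how much such scheduling can achieve. We consider smooth strongly convex problems with at least two affine constraints and a fixed batch size. Schedules are predetermined, the pressure scale is scalar, primal steps are at most the inverse convexity modulus, and memory gains are within a constant factor of the primal steps.

For every nondegenerate finite-variance noise law, we prove a lower bound for all such schedules of the unfiltered method, in terms of the total memory gain and the lower tail of the noise. With noisy gradients, the best worst-case stepsize-weighted squared error is $\Theta(T^{-1/3})$ under a variance bound on the constraint noise. It is $\Theta(T^{-2/5}\log^{1/5}T)$ under Gaussian tails and $\Theta(T^{-2/5})$ under bounded noise. Constant schedules attain these rates, while the classical unit-gain update attains $O(T^{-1/2})$. A moving-average filter that is at most a constant factor slower than the memory can close this gap only if its smallest gain is $O(T^{-1/2})$.

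## 1 Introduction

When constraints are expectations, a primal–dual method must learn its multipliers from sampled constraint values $\hat c_k$. RCML (Liu et al., 2026a) forms the pressure $\lambda_k=[u_k+\rho_k\hat c_k]_+$, uses it in the primal step, and moves the memory $u_k$ a fraction $\beta_k$ toward it. Its theory takes $\beta_k=\theta\alpha_k$, where $\alpha_k$ is the primal stepsize. The memory is then much smoother than under the classical replacement $u_{k+1}=\lambda_k$.

For strongly convex problems with affine constraints, Liu et al. (2026a, Theorem 5.7) bound the stepsize-weighted squared error of a stopped process by $O(T^{-1/2})+O(\rho\sigma_c/\sqrt B)$. Here $B$ is the batch size and $\sigma_c$ is the constraint noise level. One remedy they propose for the second term is a vanishing scale $\rho_k$. A small scale slows the multiplier, but a schedule could try to learn with a large scale and then anneal it before the output is read. The known bias of the equilibria at a fixed scale does not exclude this strategy.

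We show that it fails in the worst case once there are two constraints. The argument has three steps. 1) At a weakly active constraint, the projection turns unbiased noise into positive pressure, which displaces the iterate. 2) A second, noiseless constraint with a small gradient integrates this displacement and records it in another coordinate, where annealing cannot erase it. 3) Keeping the record small requires a small total dual step, and then a noiseless problem is solved too slowly.

Our contributions concern predetermined schedules with a scalar pressure scale and a bounded gain ratio, as defined in Section 3.2.

- We prove a lower bound for every such schedule and every nondegenerate finite-variance noise law. The scales $\rho_k$ need not be monotone or bounded. The bound covers the last iterate and every deterministic weighting of the squared errors.
- We prove an upper bound for constant schedules in terms of the same functional of the noise law, without stopping times or a margin condition. With noisy gradients, the two bounds determine the best stepsize-weighted error of the unfiltered method for every such law. Under a variance bound alone it is $\Theta(T^{-1/3})$. For the stepsize $\alpha_k=T^{-1/2}$ used by Liu et al., it is $\Theta(T^{-1/4})$.
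- We show that, with noisy gradients, filter gains bounded below by $\gamma\ge T^{-1/2}$ leave a stepsize-weighted error of $\Omega(\gamma^{1/5}T^{-2/5})$, even under bounded noise.

## 2 Related Work

Three lines of work bear on the question. The first studies the update with exact constraints, the second identifies its sampling bias, and the third gives lower bounds for a similar truncation bias.

**Augmented primal–dual dynamics.** The projected pressure comes from the augmented Lagrangian of Rockafellar (1976). Qu and Li (2019) prove exponential stability of the associated descent–ascent flow under a rank condition. Ramirez and Lacoste-Julien (2025) relate a discrete version to PI control of the multipliers. In that language, $\beta_k$ is the ratio of the dual stepsize to the penalty parameter. These results use exact constraint values.

**Bias from sampled constraints.** Besides their general floor, Liu et al. (2026a, Proposition 5.8) obtain an $O(1/B)$ noise term when the trajectory stays away from the kinks of the projection. The closest later work is Liu et al. (2026b). They characterize when sampling at a fixed scale preserves a KKT equilibrium, and they note that noise at a weakly active constraint always causes bias. Our function $\psi$ is a rescaling of their bias function, and our construction starts from that observation. They also construct a stable incorrect equilibrium and prove almost sure convergence under a filter with vanishing gain. Bosák et al. (2026) bound a related Jensen gap by $O(1/B)$ for a penalty-barrier method. These results do not give finite-time lower bounds over penalty schedules.

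**Lower bounds for truncated updates.** The residual $\lambda_k-u_k=\max\{\rho_k\hat c_k,-u_k\}$ is a one-sided clipping of the observation. Koloskova et al. (2023) use two-point noise to prove tight bias bounds for clipped SGD, and we borrow this type of noise for the finite-variance case. Nekrasova et al. (2026) give lower bounds for a fixed clipping level and arbitrary deterministic stepsizes. In RCML the clipping level $u_k/\rho_k$ depends on both the state and the schedule. Our two-constraint construction is designed to handle that freedom.

## 3 Problem Statement and Preliminaries

### 3.1 Stochastic Convex-Affine Problems

Consider
$$\min_x f(x)\quad\text{s.t.}\quad c(x):=Ax-b\le0,$$
with $m$ constraints in any dimension, under Slater's condition. The function $f$ is $1$-strongly convex with an $L$-Lipschitz gradient, and $\|A\|\le1$. Rescaling $f$ and $c$ reduces other moduli and norms to this case. The solution $x^\star$ and some KKT multiplier $u^\star$ both have norm at most $R$.

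The method observes $\hat g_k=\nabla f(x_k)+\zeta_k$ and $\hat c_k=c(x_k)+\varepsilon_k$. Write $\mathbb E_k$ for expectation conditional on the past. The class $\mathcal P_{\rm var}$ consists of the problems above with
$$\mathbb E_k\zeta_k=0,\quad \mathbb E_k\|\zeta_k\|^2\le\sigma_g^2,\quad \mathbb E_k\varepsilon_{k,i}=0,\quad \mathbb E_k\varepsilon_{k,i}^2\le s^2 .$$
The batch size is fixed and absorbed into $\sigma_g$ and $s$.

Let $\nu$ be a law with mean zero and variance $s^2>0$. With $[v]_-=\max\{-v,0\}$, define
$$\psi(t):=\mathbb E_{\varepsilon\sim\nu}[t+\varepsilon]_-,\qquad t\ge0 .$$
The subclass $\mathcal P(\nu)\subset\mathcal P_{\rm var}$ also requires $\mathbb E_k[t+\varepsilon_{k,i}]_-\le\psi(t)$ for all $t\ge0$. Thus no constraint has a heavier lower tail than $\nu$. In our hard instances, each constraint is either exact or has i.i.d. noise of law $\nu$.

### 3.2 RCML and Admissible Schedules

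Starting from $x_0=0$, $u_0=0$ and $\tilde c_{-1}=0$, RCML with its optional constraint filter is
$$
\begin{aligned}
\tilde c_k&=(1-\gamma_k)\tilde c_{k-1}+\gamma_k\hat c_k, &\qquad \lambda_k&=[u_k+\rho_k\tilde c_k]_+,\\
x_{k+1}&=x_k-\alpha_k(\hat g_k+A^\top\lambda_k), & u_{k+1}&=u_k+\beta_k(\lambda_k-u_k).
\end{aligned}\tag{1}
$$
The method is *unfiltered* if $\gamma_k\equiv1$. Each update is Lipschitz, so all iterates are square integrable.

A *schedule* is a deterministic choice of $\alpha_k,\beta_k,\gamma_k\in(0,1]$ and scalars $\rho_k>0$ for $k<T$. It may depend on $T$ and on the problem class. For $K\ge1$, it is *$K$-admissible* if
$$\alpha_k/K\le\beta_k\le K\min\{\alpha_k,\gamma_k\}\qquad(k<T).\tag{2}$$
Without filtering, (2) only asks for a bounded ratio $\beta_k/\alpha_k$, as do Theorems 5.5 and 5.7 and Remark 5.6 of Liu et al. (2026a). We write
$$\gamma:=\min_{k<T}\gamma_k,\qquad H_n:=\sum_{k<n}\beta_k\rho_k .$$

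### 3.3 Error Measures

For a deterministic probability vector $\pi$ on $\{0,\dots,T\}$, define
$$\mathcal E_\pi:=\sup\sum_{k=0}^T\pi_k\,\mathbb E\|x_k-x^\star\|^2,$$
where the supremum is over the problem class. With $d_k:=[u_k+\rho_kc(x_k)]_+-u_k$, the unstopped version of the quantity bounded by Liu et al. is
$$\mathcal W:=\sup\frac{\sum_{k<T}\alpha_k\,\mathbb E\big(\|x_k-x^\star\|^2+\|d_k\|^2\big)}{\sum_{k<T}\alpha_k}.$$
In particular, $\mathcal W\ge\mathcal E_\pi$ when $\pi_k\propto\alpha_k$ for $k<T$ and $\pi_T=0$.

## 4 Methodology

### 4.1 Normalizing the Filter

In the lower bounds we may assume $\gamma_0=1$. To see this, set $\mu_{-1}=0$ and $\mu_k=(1-\gamma_k)\mu_{k-1}+\gamma_k\in[\gamma_k,1]$. The sequence $\tilde c_k/\mu_k$ obeys the filter recursion with gains $\gamma_k/\mu_k\in[\gamma_k,1]$, the first of which equals one. Replacing $(\gamma_k,\rho_k)$ by $(\gamma_k/\mu_k,\rho_k\mu_k)$ therefore preserves $(x_k,u_k)$, condition (2), and the inequalities $\gamma_k\ge\gamma$.

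After this reduction the filter forms convex combinations. For any sequence $(v_k)$, write
$$\bar v_k:=\sum_{j\le k}\varphi_{k,j}v_j,\qquad \varphi_{k,j}:=\gamma_j\prod_{j<l\le k}(1-\gamma_l),\qquad\sum_{j\le k}\varphi_{k,j}=1 .$$

### 4.2 Hard Instances

Both instances have $f(x)=\frac12\|x\|^2$ and exact gradients. Unused constraints are set to $c_i\equiv-1$.

**The slow instance.** Take $x\in\mathbb R$ and the exact constraint $c(x)=a(x+aR)$, with $0<a\le1$. Then $x^\star=-aR$ and $u^\star=R$. The iterates satisfy $x_k=-az_k$, where $z_0=0$ and $z_{k+1}=z_k+\alpha_k(\lambda_k-z_k)\ge0$.

**The recording instance.** Take $x=(x^{(1)},x^{(2)})$, $0<a_1,a_2\le\frac12$, and
$$c_1(x)=a_1x^{(1)},\qquad c_2(x)=a_2\big(x^{(2)}-x^{(1)}\big).$$
The first constraint has i.i.d. noise of law $\nu$, and the second is exact. Here $x^\star=0$, $u^\star=0$, and $\|A\|^2\le a_1^2+2a_2^2<1$.

Define nonnegative averages of the two pressures by $z_0=y_0=0$ and
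$$z_{k+1}=z_k+\alpha_k(\lambda_{k,1}-z_k),\qquad y_{k+1}=y_k+\alpha_k(\lambda_{k,2}-y_k).$$
By induction, $x_k=(a_2y_k-a_1z_k,\,-a_2y_k)$, so
$$c_1(x_k)=a_1a_2y_k-a_1^2z_k,\qquad c_2(x_k)=a_1a_2z_k-2a_2^2y_k .\tag{3}$$

Set $Z_k=\mathbb Ez_k$, $Y_k=\mathbb Ey_k$ and $\Lambda_k=\mathbb E\lambda_{k,1}$. Since $\lambda_k-u_k=\rho_k\tilde c_k+r_k$ with $r_k:=[u_k+\rho_k\tilde c_k]_-\ge0$, we can write
$$
\begin{aligned}
\mathbb E(\lambda_{k,1}-u_{k,1})&=P_k-a_1^2\rho_k\bar Z_k, &\qquad P_k&\ge\mathbb Er_{k,1}\ge0,\\
\mathbb E(\lambda_{k,2}-u_{k,2})&=P_k'-2a_2^2\rho_k\bar Y_k, & P'_k&\ge a_1a_2\rho_k\bar Z_k\ge0 .
\end{aligned}\tag{4}
$$
We will take $a_2$ so small that the negative feedback in the second line cannot undo the input $P_k'$.

## 5 Theoretical Analysis

Section 5.1 relates the primal averages to the memory and quantifies the pressure created by noise. Sections 5.2 and 5.3 prove the lower and upper bounds. Sections 5.4 and 5.5 derive the rates.

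**Scope.** The lower bounds require $m\ge2$ and a $K$-admissible schedule. The upper bound holds for every $m$ and uses a constant unfiltered schedule.

**Definition 5.1.** For the class $\mathcal P(\nu)$, the *leakage* at scale $\rho$ and total gain $N$ is
$$\Phi(\rho,N):=\sup_{t>0}\min\big\{\rho^2t^2,\ \rho t\psi(t),\ \rho N\psi(t)^2\big\}.$$
For $\mathcal P_{\rm var}$, set $\Phi(\rho,N):=\rho s^2/4$. In both cases,
$$F(N):=\min\Big\{R^2,\ \inf_{\rho>0}\Big[\frac{R^2}{\rho N}+m\Phi(\rho,N)\Big]\Big\}.$$

### 5.1 Mean Dynamics and Pressure Leakage

**Lemma 5.2 (Properties of the leakage).** *Fix $\nu$ and $N\ge1$. The supremum defining $\Phi$ may be restricted to $t$ with $0<\psi(t)\le t$, and*
$$\tfrac14\psi(0)^2\min\{\rho^2,\rho\}\le\Phi(\rho,N)\le\tfrac14\rho s^2 .$$

*Proof.* The function $\psi$ is nonincreasing and $1$-Lipschitz, with $\psi(0)>0$. Hence $\psi(t_1)=t_1$ has a unique solution, and $t_1\ge\psi(0)/2$. At $t_1$, the minimum in Definition 5.1 equals $t_1^2\min\{\rho^2,\rho\}$.

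For $t<t_1$ the minimum is no larger, because $t\psi(t)\le t(2t_1-t)\le t_1^2$. Points with $\psi(t)=0$ contribute zero. The upper bound follows from $t[t+\varepsilon]_-\le\varepsilon^2/4$. ∎

**Lemma 5.3 (Primal averages and memory).** *Assume (2). For any real sequence $(\Lambda_k)$, let $U_0=Z_0=0$ and*
$$D_k=\Lambda_k-U_k,\qquad U_{k+1}=U_k+\beta_kD_k,\qquad Z_{k+1}=Z_k+\alpha_k(\Lambda_k-Z_k).$$
*Then, for every $n\le T$:*

*(i) $Z_n=\sum_{k<n}\omega_{k,n}D_k$ with $\beta_k/K\le\omega_{k,n}\le K\beta_k$;*

*(ii) $\sum_{k<n}\beta_k|\Lambda_k-\bar Z_k|\le4K^2\sum_{k<n}\beta_k|D_k|$.*

*Proof.* *(i) Representation.* The difference $\Delta_k=Z_k-U_k$ satisfies
$$\Delta_{k+1}=(1-\alpha_k)\Delta_k+(\alpha_k-\beta_k)D_k.$$
Unrolling gives $\omega_{k,n}=\beta_k+(\alpha_k-\beta_k)\prod_{k<j<n}(1-\alpha_j)$, which lies between $\alpha_k$ and $\beta_k$.

*(ii) Total variation.* All sums are over $k<n$. Taking absolute values in the recursion and summing gives $\sum\alpha_k|\Delta_k|\le\sum|\alpha_k-\beta_k||D_k|$. Since $\Lambda_k-Z_k=D_k-\Delta_k$,
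$$V:=\sum|Z_{k+1}-Z_k|=\sum\alpha_k|\Lambda_k-Z_k|\le2K\sum\beta_k|D_k| .$$
Let $\tau_k=|\bar Z_k-Z_k|$, so that $\tau_0=0$. For $k\ge1$ we have $\tau_k=(1-\gamma_k)|\bar Z_{k-1}-Z_k|$, and hence
$$\gamma_k\tau_k\le|\bar Z_{k-1}-Z_k|-\tau_k\le\tau_{k-1}-\tau_k+|Z_k-Z_{k-1}| .$$
Thus $\sum\gamma_k\tau_k\le V$. By (2), $\sum\beta_k(|\Lambda_k-Z_k|+\tau_k)\le2KV$, which proves the claim. ∎

Call $(\delta,p)$ a *leak pair* if either
$$(\delta,p)=\big(\gamma\psi(t),\ \psi(t)/t\big)\ \text{ with }0<\psi(t)\le t,\qquad\text{or}\qquad(\delta,p)=\big(\sqrt\gamma\,\psi(0)/8,\ 1\big).$$
In both cases $0<p\le1$.

**Lemma 5.4 (Noise creates pressure).** *In the recording instance, every leak pair satisfies*
$$\delta\rho_k\le P_k+p\Lambda_k+a_1^2\rho_k\bar Z_k\qquad(k<T).\tag{5}$$

*Proof.* Write $\varepsilon_k$ for the noise of the first constraint.

*(i) First type.* We have $u_{k,1}+\rho_k\tilde c_{k,1}=v+\rho_k\gamma_k\varepsilon_k$, where $v$ is independent of $\varepsilon_k$ and $\mathbb Ev\le\Lambda_k$. Since $[\cdot]_-$ is convex and nonincreasing, Jensen's inequality in $v$ gives
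$$P_k\ge\mathbb Er_{k,1}\ge\rho_k\gamma_k\,\psi\big(\Lambda_k/(\rho_k\gamma_k)\big).$$
If $\Lambda_k\le\gamma\rho_kt$, this is at least $\delta\rho_k$. Otherwise $p\Lambda_k\ge\delta\rho_k$.

*(ii) Second type.* The last $\lceil1/\gamma\rceil\le2/\gamma$ filter weights, or all of them if there are fewer, sum to at least $1/2$. Hence $\sum_j\varphi_{k,j}^2\ge\gamma/8$.

For independent uniform signs $\eta_j$, Khintchine's inequality states that $\mathbb E|\sum_j\varphi_{k,j}\eta_j|\ge(\frac12\sum_j\varphi_{k,j}^2)^{1/2}$ (Szarek, 1976). Symmetrization, followed by Jensen's inequality in the variables $|\varepsilon_j|$, gives
$$\mathbb E[\bar\varepsilon_k]_+=\tfrac12\mathbb E|\bar\varepsilon_k|\ge\tfrac14\mathbb E\Big|\sum_j\varphi_{k,j}\eta_j|\varepsilon_j|\Big|\ge\tfrac14\cdot2\psi(0)\cdot\frac{\sqrt\gamma}4=\delta .$$
Since $u_{k,1}\ge0$ and $\bar y_k\ge0$, (3) implies $\lambda_{k,1}\ge\rho_k[\bar\varepsilon_k]_+-a_1^2\rho_k\bar z_k$. Taking expectations proves (5). ∎

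### 5.2 Lower Bound for All Admissible Schedules

**Proposition 5.5 (The leakage is recorded).** *Assume (2). Let $N\ge\sum_{k<T}\beta_k$, $h\ge1$ and $\rho=h/N$. For a leak pair $(\delta,p)$, set*
$$\kappa=\frac1h+\frac p\rho,\qquad a_1^2=\min\{\tfrac14,\kappa\},\qquad a_2^2=\frac1{8K^3h}.$$
*There is an absolute constant $c_0>0$ such that, at every $n\le T$ with $h\le H_n\le2h$, the recording instance satisfies*
$$\|\mathbb Ex_n\|^2\ge c_0K^{-16}\,\delta^2\min\{\rho^2/p^2,\ \rho/p,\ \rho N\}.$$

*Proof.* Sums are over $k<n$ unless stated otherwise. Put
$$\xi=\|\mathbb Ex_n\|,\qquad I=\sum\beta_k\rho_k\bar Z_k,\qquad P=\sum\beta_kP_k,\qquad P'=\sum\beta_kP'_k .$$
The formula for $x_n$ gives $a_2Y_n\le\xi$ and $a_1Z_n\le2\xi$.

*Step 1: the second coordinate records $I$.* Apply Lemma 5.3(i) to the mean pressure of the second constraint. By (4), $Y_j\le KP'$ for all $j\le n$. Hence $\bar Y_k\le KP'$ for $k<n$. The same representation then gives
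$$Y_n\ge\frac{P'}K-2a_2^2K^2H_nP'\ge\frac{P'}{2K}\ge\frac{a_1a_2I}{2K}.$$
Using $a_2Y_n\le\xi$ and the value of $a_2$, we obtain
$$I\le16K^4h\,\xi/a_1.\tag{6}$$

*Step 2: the first pressure stays near its average.* Let $J=Z_n+a_1^2I$. Lemma 5.3(i) and (4) give $Z_n\ge P/K-Ka_1^2I$. Therefore the mean residuals $D_k$ of the first constraint satisfy
$$\sum\beta_k|D_k|\le P+a_1^2I\le2K^2J .$$
Lemma 5.3(ii) yields $\sum\beta_k|\Lambda_k-\bar Z_k|\le8K^4J$.

*Step 3: summation over steps with a large scale.* Let $G=\{k<n:\rho_k\ge\rho/2\}$. Indices outside $G$ contribute at most $N\rho/2=h/2$ to $H_n$, so $\sum_{k\in G}\beta_k\rho_k\ge h/2$. For $k\in G$,
$$\Lambda_k\le|\Lambda_k-\bar Z_k|+2\rho_k\bar Z_k/\rho .$$
Multiply (5) by $\beta_k$ and sum over $G$. Since all terms are nonnegative and $p\le1$,
$$\frac{\delta h}2\le P+a_1^2I+8K^4J+\frac{2pI}\rho\le10K^4J+\frac{2pI}\rho .$$

*Step 4: conclusion.* Insert (6) and $Z_n\le2\xi/a_1$. Since $a_1^2\le\kappa$,
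$$\delta\le\frac\xi{a_1}\Big(\frac{40K^4}h+320K^8a_1^2+\frac{64K^4p}\rho\Big)\le384K^8\,\frac{\kappa\xi}{a_1}.$$
Finally, $1/\kappa\ge\frac12\min\{h,\rho/p\}$ and $h\ge1$, so
$$\frac{a_1^2}{\kappa^2}\ge\frac14\min\Big\{\frac1\kappa,\frac1{\kappa^2}\Big\}\ge\frac1{16}\min\Big\{\frac{\rho^2}{p^2},\frac\rho p,h\Big\}.$$
Substituting $h=\rho N$ completes the proof. ∎

**Theorem 5.6 (Schedule-independent lower bound).** *There is an absolute constant $c_1>0$ with the following property. Let $m\ge2$, let the schedule be $K$-admissible, and let $N\ge\max\{1,\sum_{k<T}\beta_k\}$. On every class $\mathcal P(\nu)$ and for every $\pi$,*
$$\mathcal E_\pi\ge\frac{c_1}{K^{16}}\min\Big\{R^2,\ \inf_{\rho>0}\Big[\frac{R^2}{\rho N}+m\gamma^2\Phi(\rho,N)+m\gamma\,\psi(0)^2\min\{\rho^2,\rho\}\Big]\Big\}.$$
*In particular, the unfiltered method has $\mathcal E_\pi\ge c_1K^{-16}F(N)$.*

*Proof.* Let $h_0$ be a median of $H_k$ when $k$ has law $\pi$. Put $h=\max\{1,h_0\}$ and $\rho=h/N$.

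*Step 1: the slow instance.* Take $a^2=1/(2Kh)$. Since $c(x_k)=a^2(R-z_k)\le a^2R$,
$$\lambda_k-u_k=\max\{\rho_k\tilde c_k,-u_k\}\le\rho_ka^2R .$$
Whenever $H_n\le h$, Lemma 5.3(i) gives $z_n\le Ka^2RH_n\le R/2$. These indices have weight at least $1/2$, so
$$\mathcal E_\pi\ge\frac{R^2}{16Kh}=\frac{R^2}{16K\rho N}.\tag{7}$$
If $h=1$, this proves the theorem.

*Step 2: the recording instance.* If $h>1$, the indices with $H_k\ge h$ have weight at least $1/2$. Hence, for some $j\ge0$, those with $2^jh\le H_k<2^{j+1}h$ have weight at least $2^{-j-2}$.

Fix a leak pair. Apply Proposition 5.5, with $2^jh$ in place of $h$, to $\lfloor m/2\rfloor\ge m/3$ copies of the instance on disjoint coordinates. Replacing $\rho$ by $2^j\rho$ multiplies the minimum in that proposition by at least $2^j$. Therefore
$$\mathcal E_\pi\ge\frac{c_0m}{12K^{16}}\,\delta^2\min\{\rho^2/p^2,\ \rho/p,\ \rho N\}.$$

*Step 3: choice of the leak pair.* By Lemma 5.2, the supremum of $\delta^2\min\{\rho^2/p^2,\rho/p,\rho N\}$ over pairs of the first type is $\gamma^2\Phi(\rho,N)$. The pair of the second type gives $\gamma\psi(0)^2\min\{\rho^2,\rho\}/64$. Averaging these two lower bounds with (7) proves the theorem. ∎

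**Remark 5.7 (The error is a bias).** The proof bounds $\sum_k\pi_k\|\mathbb Ex_k-x^\star\|^2$ from below, so averaging independent runs does not help. In both instances the active constraint gradients are linearly independent.

### 5.3 Upper Bound for Constant Schedules

The quadratic multiplier energy does not distinguish light tails from heavy ones. We instead use an energy that is flat on an interval whose length is set by the leakage. We combine it with a standard two-time-scale tracking argument (Borkar, 2008).

**Theorem 5.8 (Unstopped residual bound).** *Consider a constant, unfiltered, $K$-admissible schedule with $\alpha\le1/L$ and $\rho\le10^{-4}(KL)^{-2}$, and put $N=\beta T$. On $\mathcal P(\nu)$ and on $\mathcal P_{\rm var}$,*
$$\mathcal W\le C\Big[\frac{R^2}{\rho N}+m\Phi(\rho,N)+ms^2\rho(\rho+\beta)+\beta\sigma_g^2\Big],$$
*where $C$ depends only on $K$ and $L$.*

*Proof.* For $\mathcal P_{\rm var}$, use $\psi(t)=s^2/(4t)$ below. This function bounds $\mathbb E_k[t+\varepsilon_{k,i}]_-$ and satisfies $\rho t\psi(t)=\Phi(\rho,N)$.

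Write $\Phi=\Phi(\rho,N)$, $\ell=2\sqrt\Phi$ and $c^\star=c(x^\star)$. At step $k$, whose index we often suppress, let
$$X=\|x_k-x^\star\|^2,\qquad e=A(x_k-x^\star),\qquad\hat d=\lambda_k-u_k .$$

*Step 1: a flattened multiplier energy.* Define $Q(u)=\sum_iQ_i(u_i)$, where
$$Q_i(u_i)=\tfrac12\operatorname{dist}\big(u_i,[u_i^\star,u_i^\star+\ell]\big)^2,\qquad g_i=Q_i'(u_i),\qquad\chi_i=\min\{\rho|c_i^\star|,\ [g_i]_+/4\}.$$
The derivative $Q_i'$ is $1$-Lipschitz, and
$$Q_i=g_i^2/2,\qquad|g_i-(u_i-u_i^\star)|\le\ell,\qquad\chi_i\le u_i/4,\qquad g_i\chi_i\ge4\chi_i^2 .$$

Put $d_i'=\max\{\rho(e_i+\varepsilon_i)-\chi_i,\,-u_i\}$. If $c_i^\star=0$, then $d_i'=\hat d_i$. If $c_i^\star<0$, then $d_i'\ge\hat d_i$, and $Q_i$ is nondecreasing on $[0,\infty)$ because $u_i^\star=0$. In both cases,
$$Q_i(u_i+\beta\hat d_i)\le Q_i(u_i+\beta d_i')\le Q_i(u_i)+\beta g_id_i'+\tfrac12\beta^2(d_i')^2 .\tag{8}$$
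Moreover $|d_i'|\le\chi_i+\rho|e_i+\varepsilon_i|$, so $\mathbb E_k(d_i')^2\le2\chi_i^2+2\rho^2(e_i^2+s^2)$.

*Step 2: the projection term.* We have $d_i'=\rho(e_i+\varepsilon_i)-\chi_i+r_i'$, where
$$0\le r_i'=[u_i-\chi_i+\rho(e_i+\varepsilon_i)]_-\le[u_i/4+\rho e_i]_-+[u_i/2+\rho\varepsilon_i]_- .$$
We claim that
$$g_i\,\mathbb E_kr_i'\le\rho^2e_i^2+2\rho\Phi+Q_i/N.\tag{9}$$
This is clear if $g_i\le0$. Otherwise $u_i>\ell$ and $g_i\le u_i$. The first part of the bound on $r_i'$ then contributes at most $u_i[\rho|e_i|-u_i/4]_+\le\rho^2e_i^2$.

The second part contributes at most $\rho g_i\psi(t)$, where $t=u_i/(2\rho)$. Since $\rho^2t^2>\Phi$, the definition of $\Phi$ leaves two cases:

- If $\rho t\psi(t)\le\Phi$, then $g_i\psi(t)\le2\Phi$.
- If $\rho N\psi(t)^2\le\Phi$, then Young's inequality gives $g_i\psi(t)\le Q_i/(\rho N)+\Phi/2$.

This proves (9). Summing (8) over $i$ and using $\beta\le1$ gives
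$$\mathbb E_kQ(u_{k+1})\le\Big(1+\frac1T\Big)Q(u_k)+\beta\rho\Big[\langle g,e\rangle+2\rho X-\frac{3\|\chi\|^2}\rho+2m\Phi+\beta\rho ms^2\Big].\tag{10}$$

*Step 3: dual descent.* Let $x(u)$ minimize $f(x)+\langle u,Ax\rangle$. This map is $1$-Lipschitz, and $x(u^\star)=x^\star$. Put $w_k=x_k-x(u_k)$. Since $A^\top(u_k-u^\star)=\nabla f(x^\star)-\nabla f(x(u_k))$, strong convexity and smoothness give
$$\langle g,e\rangle\le-X+\big(L\|w_k\|+\ell\sqrt m\big)\sqrt X\le-\tfrac12X+L^2\|w_k\|^2+4m\Phi .$$

Write $\operatorname{av}(\cdot)=T^{-1}\sum_{k<T}\mathbb E(\cdot)$ and $\Xi=\operatorname{av}(X+\|\chi\|^2/\rho)$. Multiply (10) by $(1+1/T)^{-k-1}\in[\frac13,1]$, take expectations, and sum. Since $Q(0)\le R^2/2$ and $\rho\le1/8$,
$$\Xi\le12\Big[\frac{R^2}{2\rho N}+L^2\operatorname{av}\|w\|^2+6m\Phi+\beta\rho ms^2\Big].\tag{11}$$

*Step 4: primal tracking.* The primal update gives
$$w_{k+1}=\Big(w_k-\alpha\big[\nabla f(x_k)-\nabla f(x(u_k))\big]\Big)-\alpha\zeta_k-\Big(\alpha A^\top\hat d+x(u_{k+1})-x(u_k)\Big).$$
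The first term is determined by the past and has norm at most $(1-\alpha)\|w_k\|$, because $\alpha\le1/L$. The last has norm at most $(\alpha+\beta)\|\hat d\|\le2K\alpha\|\hat d\|$. Separating the last term by Young's inequality with parameter $\alpha$ yields
$$\mathbb E\|w_{k+1}\|^2\le(1-\alpha)\mathbb E\|w_k\|^2+2\alpha^2\sigma_g^2+8K^2\alpha\,\mathbb E\|\hat d\|^2 .$$
Since $\|w_0\|\le\|x^\star\|+\|u^\star\|\le2R$, summation gives
$$\operatorname{av}\|w\|^2\le\frac{4R^2}{\alpha T}+2\alpha\sigma_g^2+8K^2\operatorname{av}\|\hat d\|^2.\tag{12}$$

*Step 5: closing the estimates.* From $\hat d_i=\max\{\rho(c_i^\star+e_i+\varepsilon_i),-u_i\}$ we obtain
$$|\hat d_i|\le\min\{u_i,\rho|c_i^\star|\}+\rho|e_i+\varepsilon_i|\le4\chi_i+\ell+\rho|e_i+\varepsilon_i| .$$
The same bound holds for the exact residual $d_k$, with $\varepsilon_i=0$. Hence
$$\max\big\{\operatorname{av}\|\hat d\|^2,\ \operatorname{av}\|d\|^2\big\}\le48\rho\,\Xi+12m\Phi+3\rho^2ms^2.\tag{13}$$

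Insert (12) and (13) into (11). The coefficient of $\Xi$ on the right is $4608K^2L^2\rho<1/2$, so that term can be absorbed. Since $1/(\alpha T)\le K/(\rho N)$ and $\alpha\le K\beta$, the stated bound holds for $\Xi$. By (13), it also holds for $\operatorname{av}\|d\|^2$. ∎

The variance $s^2$ of a batch mean is proportional to $1/B$. For a fixed scale in the stated range, Theorem 5.8 therefore gives an $O(1/B)$ floor with no margin from the projection kinks.

### 5.4 Best Attainable Rates

From here on, asymptotic notation hides constants that depend on the problem class and on $K$, which are fixed as $T\to\infty$.

**Corollary 5.9 (Exact orders).** *Let $m\ge2$ and $\theta\in[1/K,K]$. Consider unfiltered $K$-admissible schedules on $\mathcal P(\nu)$ or $\mathcal P_{\rm var}$.*

*(i) If $\sigma_g>0$, the infimum of $\mathcal W$ over all these schedules has order*
$$\inf_{N\ge1}\big[F(N)+N/T\big].$$
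*A constant schedule with $\beta=\theta\alpha$ attains this order.*

*(ii) If $\alpha_k=T^{-1/2}$ and $\beta_k=\theta\alpha_k$, the infimum of $\mathcal W$ over $(\rho_k)$ has order $F(\theta\sqrt T)$. So does the infimum of $\mathcal E_\pi$ over $(\rho_k)$ and $\pi$.*

*(iii) For the classes in Table 1, $\mathcal E_\pi=O(T^{-1/2})$ requires $\max_k\beta_k$ to have at least the order in the last column. If $\sigma_g=0$, a constant gain of that order suffices.*

**Table 1.** Orders in Corollary 5.9.

| Class | $F(N)$ | (i) Best $\mathcal W$ | (ii) Best error at $\alpha_k=T^{-1/2}$ | (iii) Required gain |
|---|---|---|---|---|
| $\mathcal P_{\rm var}$ | $N^{-1/2}$ | $T^{-1/3}$ | $T^{-1/4}$ | $1$ |
| $\nu(\varepsilon<-t)\asymp t^{-q}$ as $t\to\infty$, $q>2$ | $N^{-\frac{2q-2}{3q-2}}$ | $T^{-\frac{2q-2}{5q-4}}$ | $T^{-\frac{q-1}{3q-2}}$ | $T^{-\frac{q-2}{4q-4}}$ |
| $\nu$ Gaussian | $N^{-2/3}\log^{1/3}N$ | $T^{-2/5}\log^{1/5}T$ | $T^{-1/3}\log^{1/3}T$ | $T^{-1/4}\log^{1/2}T$ |
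| $\nu$ bounded below | $N^{-2/3}$ | $T^{-2/5}$ | $T^{-1/3}$ | $T^{-1/4}$ |

*Proof.* *Step 1: evaluation of $F$.* By Lemma 5.2, every class has $\Phi\gtrsim\min\{\rho^2,\rho\}$ and $N^{-2/3}\lesssim F(N)\lesssim N^{-1/2}$. For large $N$, only small values $\rho\ge1/N$ matter in the infimum. If $\nu$ is bounded below, then $\psi(t)=0$ for large $t$, so $\Phi\asymp\rho^2$.

For the other two laws, let $t_\rho$ solve $\psi(t)=\rho t$. Evaluating the minimum at $t_\rho$, and bounding it separately on the two sides of $t_\rho$, gives
$$(\rho t_\rho)^2\le\Phi(\rho,N)\le\rho\sup_{t\ge t_\rho}t\psi(t).$$
For large $t$, a polynomial tail has $\psi(t)\asymp t^{1-q}$, and a Gaussian has $\psi(t)\asymp t^{-2}\exp(-t^2/(2s^2))$. In each case the two bounds have the same order, namely $\rho^{2-2/q}$ and $\rho^2\log(1/\rho)$ respectively. Balancing $\Phi$ against $1/(\rho N)$ gives the column for $F$.

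*Step 2: the lower bound on $\mathcal P_{\rm var}$.* For $N\ge4$, put $p=N^{-1/2}$ and $M=s\sqrt{(1-p)/p}$. Let $\nu$ have mass $p$ at $-M$ and mass $1-p$ at $pM/(1-p)$. This law has mean zero and variance $s^2$.

For $\rho\ge p$, the choice $t=M/2$ gives $\Phi(\rho,N)\ge p^2M^2/4\ge s^2p/8$. For $\rho<p$, we have $R^2/(\rho N)\ge R^2p$. For $N<4$, use any fixed law. Thus Theorem 5.6 gives $\mathcal E_\pi\gtrsim F(N)$ on $\mathcal P_{\rm var}$ as well.

*Step 3: gradient noise.* Let $S=\sum_{k<T}\alpha_k$. Take $f(x)=x^2/2$, $c\equiv-1$, and independent symmetric noise $\zeta_k=\pm\sigma_g$. Then $|x_k|\le\sigma_g$ and
$$\mathbb Ex_{k+1}^2\ge(1-2\alpha_k)\mathbb Ex_k^2+\alpha_k^2\sigma_g^2.$$
Summing and using $\sum\alpha_k^2\ge S^2/T$ gives $2S\,\mathcal W\ge\sigma_g^2(S^2/T-1)$. Hence
$$\mathcal W\ge\frac{\sigma_g^2S}{4T}\qquad\text{whenever }S\ge\sqrt{2T}.\tag{14}$$

*Step 4: proof of (i).* Put $N=\max\{1,KS\}$. Theorem 5.6 and Step 2 give $\mathcal W\gtrsim F(N)$. If $S\ge\sqrt{2T}$, then (14) gives $\mathcal W\gtrsim N/T$. Otherwise $N/T\lesssim1/N\lesssim F(N)$. This proves the lower bound.

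For the upper bound, choose $\rho>0$ and $N\ge1$ that minimize $R^2/(\rho N)+m\Phi(\rho,N)+N/T$ up to a factor of two. The minimum tends to zero, so $\rho\to0$ and $N/T\to0$. For large $T$, Theorem 5.8 therefore applies with $\beta=N/T$ and $\alpha=\beta/\theta$. Its additional terms are controlled by $\rho^2\lesssim\Phi$ and $\rho\beta\le\beta=N/T$.

*Step 5: proofs of (ii) and (iii).* For (ii), apply the lower bound and Theorem 5.8 with $N=\theta\sqrt T$. Here $\beta\asymp1/N\lesssim F(N)$.

For necessity in (iii), apply the lower bound with $N=\max\{1,T\max_k\beta_k\}$. For sufficiency, take $\alpha=\beta\le1/L$ of the listed order. The balancing scale from Step 1 satisfies $\Phi\asymp1/(\rho N)\asymp T^{-1/2}$. Hence $\rho\beta=\rho N/T\asymp T^{-1/2}$, and Theorem 5.8 gives the claim for uniform weights on $k<T$. ∎

### 5.5 Filtering and Unit Gain

**Corollary 5.10 (How small the filter gain must be).** *Let $m\ge2$ and $\sigma_g>0$. On every class $\mathcal P(\nu)$, each $K$-admissible schedule with $\gamma\ge T^{-1/2}$ has*
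$$\mathcal W\gtrsim\gamma^{1/5}T^{-2/5}.$$
*Consequently, among $K$-admissible schedules, $\mathcal W=O(T^{-1/2})$ requires $\min_k\gamma_k=O(T^{-1/2})$.*

*Proof.* Put $S_0=2\gamma^{1/5}T^{3/5}\ge2\sqrt T$. If $\sum_k\alpha_k\ge S_0$, apply (14), whose proof does not involve the filter.

Otherwise apply Theorem 5.6 with $N=KS_0$ and drop the term containing $\Phi$. This gives
$$\mathcal W\gtrsim\min\{(\gamma/N^2)^{1/3},\ (\gamma/N)^{1/2}\}.$$
Since $\gamma N\ge1$, the first entry is the smaller one. It has order $\gamma^{1/5}T^{-2/5}$. ∎

**Remark 5.11 (Unit gain avoids the loss).** The classical projected update is the unfiltered method with $\beta=1$ and $\alpha=\rho=T^{-1/2}$. Its gain ratio $\sqrt T$ violates (2) for fixed $K$. We recall the standard argument that it has $\mathcal W=O(T^{-1/2})$ on $\mathcal P_{\rm var}$, in the notation of Theorem 5.8.

The projection and complementarity give $\langle\lambda_k-u^\star,\hat d\rangle\le\rho\langle\lambda_k-u^\star,e+\varepsilon_k\rangle$. Also, $\mathbb E\langle\lambda_k-u^\star,\varepsilon_k\rangle=\mathbb E\langle\hat d,\varepsilon_k\rangle$. Since $u_{k+1}=\lambda_k$, expanding the squares yields
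$$
\begin{aligned}
\mathbb E\|u_{k+1}-u^\star\|^2&\le\mathbb E\Big[\|u_k-u^\star\|^2+2\rho\langle\lambda_k-u^\star,e\rangle-\tfrac12\|\hat d\|^2\Big]+2\rho^2ms^2,\\
\mathbb EX_{k+1}&\le\mathbb E\Big[(1-2\alpha)X_k-2\alpha\langle\lambda_k-u^\star,e\rangle+3\alpha^2\big(L^2X_k+\sigma_g^2+\|u_{k+1}-u^\star\|^2\big)\Big].
\end{aligned}
$$
Let $V_k=\mathbb E(X_k+\|u_k-u^\star\|^2)$. For $T\ge9L^4$, adding these inequalities gives
$$(1-3/T)V_{k+1}\le V_k-\alpha\,\mathbb EX_k-\tfrac12\mathbb E\|\hat d\|^2+(2ms^2+3\sigma_g^2)/T .$$
Sum with the weights $(1-3/T)^k$, which are bounded below by a positive constant. The claim follows because $\|d_k\|\le\|\hat d\|+\rho\|\varepsilon_k\|$.

### 5.6 Summary of the Theoretical Findings

For the unfiltered method with at least two constraints and an admissible schedule, a total memory gain $N\ge1$ forces a worst-case error of order at least $F(N)$, whatever the pressure scales. With noisy gradients, a larger $N$ costs order $N/T$ in the stepsize-weighted error. Constant schedules attain the resulting trade-off. For every nondegenerate noise law this leaves $\Omega(T^{-2/5})$, compared with $O(T^{-1/2})$ for unit gain.

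## 6 Conclusion

We have determined how far predetermined tuning can improve the stochastic guarantee of unfiltered RCML at a fixed batch size, with a bounded gain ratio and at least two constraints. The floor can be removed, but the remaining stepsize-weighted rate under noisy gradients is polynomially slower than that of the unit-gain update. Annealing the pressure scale does not improve its order.

The results have several limitations. The lower bounds do not cover data-dependent or coordinate-wise scales, the residual-$\nu$PI correction, growing batches, or a single constraint. They concern weighted averages of squared errors, including the last iterate, rather than the error of an averaged iterate. For vanishing filter gains we prove only a lower bound.
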